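# The Cost of Credulous Experts in Learning with Sequential Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with sequential advice when honest experts cannot tell which earlier forecasts came from sybils. Kutty and Sami obtained regret $O(n\sqrt m\log m)$ for $n$ experts and $m$ items by assuming that the attacker does not affect honest forecasts, and they proposed relaxing this assumption. We show that without it, both the $\sqrt m$ rate and the polynomial dependence on $n$ fail, even if the learner decides what every expert reads.

Suppose that $\eta$ experts are sybils, where $1\le\eta\le n-2$ is known. Experts report once per item in a fixed order, honest experts are Bayesians who believe what they are shown, and labels are revealed only for predictions that reach a fixed threshold. Let $N=\binom{n-1}{\eta}$. Over all finite information structures, the minimax squared-loss regret against the attack-free forecast is $\Theta(m)$ for $m\le N$ and $\Theta(m^{2/3}N^{1/3})$ for $m\ge N\ln^3 n$. The lower bound needs only sybils that know nothing about the items.

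## 1 Introduction

In many forecasting and recommendation systems, contributors read one another before they speak. This can spare the system much work. If each contributor folds the earlier forecasts into her own, the last forecast summarizes the group, and the system need not understand how the pieces of evidence fit together. It also gives an attacker a second way to do harm, since a false report can mislead the honest contributors who read it.

Kutty and Sami [1] designed a prediction market algorithm for this setting, under a feedback model in which poorly recommended items are never inspected. Their regret bound of $O(n\sqrt m\log m)$ treats each honest forecast as an exact aggregate of the honest information so far. They note that this leaves out the attacker's effect on honest experts, and they name as future work an analysis in which experts aggregate the attacker's reports too. We determine how much of the guarantee can be kept.

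First, the learner needs some control over what the experts read. Suppose expert 1 is believed to know the label, and expert 2 has a noisy signal. If expert 1 is a sybil who reports 0 or 1 at random, then expert 2 repeats that report. Her own information is lost, and every learner has linear regret. We therefore let the learner act as a *moderator*, which may hide, alter or invent the forecasts shown to each expert.

Second, moderation is expensive. With $\eta$ sybils and $N=\binom{n-1}{\eta}$, we prove a worst-case regret lower bound of order $\min\{m,m^{2/3}N^{1/3}\}$ for Bayesian experts who believe what they read. We give an algorithm that matches it when $m\ge N\ln^3n$. Thus one sybil among three experts rules out the $\sqrt m$ rate. When half the experts are sybils, regret can stay linear for about $2^n/\sqrt n$ items.

Two further results locate the difficulty. Exponential dependence on $n$ persists under every aggregation rule, provided that reports are short and experts do not use their past private signals. On the other hand, the $\sqrt m$ rate returns, up to a logarithmic factor, if the sybils are uninformed and the value of honest information is subadditive.

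The main construction has two parts. The early experts hold shares of a key, which the last expert needs in order to interpret her evidence. A single false share gives her the wrong key, so the learner can test only about one candidate honest set per item. The key then determines the direction of a small rotation on a circle. A wrong key leaves the distribution of her forecast unchanged. It costs order $\Delta$ per item, where $\Delta$ is the squared rotation angle, but takes order $1/\Delta^2$ labels to detect.

**Related Work:** The algorithm of [1] builds on the influence limiter of Resnick and Sami [2], and its feedback model is a form of apple tasting [3]. Resnick and Sami [4] also showed that resisting sybils forces an information loss per rater that is logarithmic in the number of sybils. In their setting, the recommender aggregates the ratings itself. Poojary and Berry [5] study the effect of fake agents on information cascades, and [6] considers forwarding evidence between possibly misaligned advisers. Kearns, Roth and Ryu [7] study aggregation along networks of honest predictors. Our concern is instead the cost of learning, over many items, whose reports to pass on.

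The rate $m^{2/3}N^{1/3}$ is known, up to logarithms, for $N$-armed bandits with paid observations [8], and our upper bound combines standard bandit and expert methods [9, 10]. The bandit lower bound does not transfer directly. Here honest forecasts must be exact posteriors, the loss is curved, and the learner can forge inputs and examine forecasts before paying for a label. Our construction uses Shamir's secret sharing [11] and the change-of-measure method of Auer et al. [12]. Theorem 3 adapts the idea of O. Shamir's hide-and-seek bound [13] to messages sent before the label is seen.

## 2 Model and Results

An *information structure* $P$ is a joint distribution of a label $y\in\{0,1\}$ and finite-valued private signals $s_1,\dots,s_n$. Each of $m$ items is drawn independently from $P$. An unknown set $S$ of $k=n-\eta$ experts is honest. Throughout, $1\le\eta\le n-2$ is known to the learner, and $N=\binom{n-1}{\eta}$.

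A *thread* is a list of expert names, in increasing order, with a forecast for each. For $B=\{j_1<\dots<j_l\}$, the *clean thread* $\Gamma_B$ is the one these experts would produce on their own:
$$q_i=P(y=1\mid s_{j_i},q_1,\dots,q_{i-1}).$$
Let $q^B$ be its last forecast, with $q^\emptyset=P(y=1)$.

On each item, the experts report once each, in the order $1,\dots,n$. The learner shows expert $j$ any thread with names in $[j-1]$, chosen in light of everything it has seen. An honest expert is *credulous*: when shown a thread $\Gamma$ with names $B$, she reports
$$P(y=1\mid s_j,\ \Gamma_B=\Gamma).$$
If the conditioning event has probability zero, she disregards the thread. The attacker chooses the other reports. It may know the past, the threads shown, and the current signals and label, but not the learner's coins for the current item.

The learner then predicts $p_t\in[0,1]$. As in [1], it sees $y_t$ exactly when $p_t\ge q_T$, for a fixed threshold $q_T\in(0,1)$. Regret is measured against the forecast that the honest experts would have reached with no attack:
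$$R=\mathbb E\sum_{t=1}^m\big[(p_t-y_t)^2-(q^S_t-y_t)^2\big].$$
A learner that knew $S$ could achieve $R=0$. Unlike the myopic measure of [1], this one counts the harm done through honest experts.

**Theorem 1** *(Cost of Credulity) There is an absolute constant $a>0$ with the following property. For all $n,\eta,m,q_T$, there is an information structure $P$ such that every learner, even one that knows $P$, has*
$$R\ \ge\ a\,q_T^2\min\{m,\ m^{2/3}N^{1/3}\}$$
*for some honest set. Each sybil merely acts as an honest expert would, using a random signal independent of the item. Moreover, $q^B=P(y=1\mid s_B)$ for every $B$.*

*If every label is revealed, the same statement holds with $\min\{m,\sqrt{mN}\}$ in place of the minimum above.*

The identity $q^B=P(y=1\mid s_B)$ says that honest experts aggregate one another's information perfectly, as [1] assumes. The loss comes from their inability to recognize sybils.

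We now describe a matching algorithm. Let $\mathcal A$ be the family of $(k-1)$-subsets of $[n-1]$, so that $|\mathcal A|=N$. To *run* $A\in\mathcal A$, show each expert the actual reports of the members of $A$ who precede her. The *output* of $A$ is a weighted average of the reports of the experts $j>\max A$, with a separate weight vector for each $A$. The algorithm also keeps a distribution $\pi_t$ on $\mathcal A$. On each item it does one of three things.

- With probability $\epsilon$, it runs a uniformly random $A$, predicts $q_T$, and uses the label to update the weights of $A$.
- With probability $\epsilon$, it runs $A\sim\pi_t$, predicts $q_T$, and uses the label to update $\pi_t$.
- Otherwise, it runs $A\sim\pi_t$ and predicts its output.

The update rules and the value of $\epsilon$ are given in Section 3.

**Theorem 2** *(Limited Regret under Moderation) This algorithm does not need to know $P$, and against every attacker it has*
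$$R\le 5m^{2/3}N^{1/3}+4m^{1/3}N^{2/3}\ln n .$$

Since also $R\le m$, the minimax regret is $\Theta(m)$ for $m\le N$ and $\Theta(m^{2/3}N^{1/3})$ for $m\ge N\ln^3n$. The constants depend only on $q_T$.

One might hope to remove the dependence on $N$ by making the experts more careful. To test this, let the learner prescribe their behavior. In the *$b$-bit model*, just before expert $j$ reports, the learner names any function of her current signal that takes at most $2^b$ values. An honest expert returns its value. The function may depend on all earlier reports and revealed labels. This covers, for example, experts who understand the attack and discount others according to the public record. The benchmark is $P(y=1\mid s_S)$.

**Theorem 3** *(Arbitrary Aggregation Rules) Let $K=2\ln(100m2^b)$, and suppose $K\le N/2$. In the $b$-bit model, there is an information structure such that every learner that knows it has*
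$$R\ \ge\ \frac{q_T^2}{1280}\min\{m,\ \sqrt{mN/K}\}$$
*for some honest set. Again the sybils only use random signals independent of the item. A learner that knew $S$ could achieve zero regret on this structure with reports of $O(\log(mN))$ bits.*

Both constructions use signals that are worth more together than apart. Against uninformed sybils, such complementarity is necessary. Let $v(B)=\mathbb E(q^B-q^\emptyset)^2$ be the expected loss reduction achieved by the clean thread on $B$.

**Theorem 4** *(Subadditive Information) Suppose that*
$$v(S)-v(C)\le\sum_{j\in S\setminus C}v(\{j\})\qquad\text{for all }C\subseteq S.$$
*Suppose also that, when all threads shown are empty, the sybils' reports are independent of the current item given the past. Then a learner that knows $q^\emptyset$ can achieve $R=O(\sqrt{mk\ln(nm)})$.*

## 3 Proofs

Put $c=q_T/8$ and $r=k-1$, and note that $N\ge n-1\ge2$. Both lower bounds take $S=A\cup\{n\}$ and bound the regret averaged over $A\in\mathcal A$. We may therefore assume in those proofs that the learner is deterministic.

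**A change of measure:** Consider environments indexed by $\mathcal A\cup\{0\}$. In each round, the learner receives a finite-valued observation, predicts, and possibly sees the label. Assume that the conditional law of the observation, given earlier observations and revealed labels, is the same in all environments. Let $\mu_t^A$ be the conditional mean of $y_t$ in environment $A$, given the learner's data at prediction time. Assume that all these means lie in $[3c,5c]$.

**Lemma 1** *Let $\kappa_t^A\in[0,1]$, for $A\in\mathcal A$, be functions of the learner's data at prediction time. Suppose that $0<\beta\le1$, $0<K\le N/2$, $\gamma>0$ and numbers $R_A$ satisfy:*

*(a) $(\mu_t^A-\mu_t^0)^2\le c\beta\kappa_t^A$;*

*(b) $\Pr_0(\sum_A\kappa_t^A>K)\le1/(50m)$ for every $t$;*

*(c) $R_A\ge\gamma\sum_t\mathbb E_A(1-\kappa_t^A)$;*

*(d) $R_A\ge9c^2\,\mathbb E_A[\text{number of revealed labels}]$.*

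*Then the average $\bar R$ of the $R_A$ satisfies*
$$\bar R\ge\frac1{20}\min\Big\{\gamma m,\ \frac{c^2N}{K\beta}\Big\}.$$
*If $m\le N/(50K\beta)$, then (a)–(c) alone give $\bar R\ge\gamma m/4$, even when every label is revealed.*

*Proof.* Let $J=\lfloor N/(50K\beta)\rfloor$. Cut the history just before a $(J+1)$-st label would be revealed, and let $Q_A$ be the law of the result in environment $A$.

For $\mu\in[3c,5c]$ we have $\mu(1-\mu)\ge c$. So a revealed label contributes at most $(\mu_t^A-\mu_t^0)^2/c\le\beta\kappa_t^A$ to $\mathrm{KL}(Q_0\|Q_A)$. The observations contribute nothing. Separating the rounds with $\sum_A\kappa_t^A>K$ from the rest, the chain rule gives
$$\frac1N\sum_A\mathrm{KL}(Q_0\|Q_A)\le\frac\beta N\Big(JK+\frac{mN}{50m}\Big)\le\frac1{25}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $Q_0$ and $Q_A$ is less than $0.15$.

Let $Y_A=\frac1m\sum_t\kappa_t^A$ if the history is not cut, and $Y_A=0$ otherwise. By (b), the average of $\mathbb E_0Y_A$ is at most $K/N+1/50\le0.52$. Hence the average of $\mathbb E_A(1-Y_A)$ is at least $0.33$. Also
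$$1-Y_A\le\frac1m\sum_t(1-\kappa_t^A)+\mathbf 1[\text{more than $J$ labels are revealed}].$$
By (c), (d) and Markov's inequality,
$$0.33\le\bar R\Big(\frac1{\gamma m}+\frac{50K\beta}{9c^2N}\Big).$$
This proves the first claim, since $0.33/(1+50/9)>1/20$. If $m\le J$, the indicator vanishes, which proves the second. ∎

**Proof of Theorem 1:**

*The structure.* Let $F$ be the smallest field of characteristic two with $|F|\ge50mN^2$. Fix distinct $\alpha_1,\dots,\alpha_{n-1}\in F$ and a bijection $h:F\to\{1/|F|,2/|F|,\dots,1\}$. Let $\mathcal P$ be the space of polynomials over $F$ of degree less than $r$. For an integer $L\ge1$ chosen below, put
$$\varphi=\frac{\pi}{2L},\qquad\Delta=\sin^2\varphi,\qquad w=\frac{c^2}{10^4m^2n}.$$
Then $\Delta\ge L^{-2}$ and $\Delta^2\le7L^{-4}$.

Draw the following independently and uniformly:

- a polynomial $f\in\mathcal P$;
- signs $e_1,\dots,e_{n-1}\in\{\pm1\}$;
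- an $\mathbb F_2$-affine map $T:\mathcal P\to\mathbb F_2$;
- an angle $\theta$ among the $4L$ multiples of $\varphi$ modulo $2\pi$.

The signals are $s_i=e_ih(f(\alpha_i))$ for $i<n$, and $s_n=(\theta,T)$. Put
$$\xi=(-1)^{T(f)},\qquad\mu=4c+c\cos(\theta+\xi\varphi).$$
Given all these variables, the label is 1 with probability $\mu+w\sum_{i<n}s_i$. Each sybil uses an independent fake signal, uniform on $\{\pm h(x):x\in F\}$.

*What honest experts report.* The cosine has mean zero given $f$, the signs and $T$. Each $s_i$ with $i<n$ has mean zero given the other signals. By induction, each forecast in a clean thread on $B\subseteq[n-1]$ equals $4c$ plus $w$ times the sum of the signals so far. Such a thread therefore carries exactly the information $s_B$.

Now consider the thread shown to expert $n$. Her signal is independent of the others, so whether she disregards the thread does not depend on her signal. We may replace a disregarded thread by the empty one. The thread then asserts values $s_i'$ for $i\in B$. Given these values, she regards $f$ as uniform on the nonempty $F$-affine subspace
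$$G=\{g\in\mathcal P:\ h(g(\alpha_i))=|s_i'|\text{ for all }i\in B\}.$$
On $G$, the map $T$ is either constant or balanced. If it is constant, let $I=1$ and $\hat\xi=(-1)^{T(g)}$ for $g\in G$. Otherwise let $I=0$ and $\hat\xi=0$. With $U=\theta+\hat\xi\varphi$ modulo $2\pi$, her report is
$$4c+w\sum_{i\in B}s_i'+c\cdot\begin{cases}\cos U&\text{if }I=1,\\ \cos U\cos\varphi&\text{if }I=0.\end{cases}\tag{1}$$

Since threads on subsets of $[n-1]$ identify the signals, $q^B=P(y=1\mid s_B)$ for every $B\subseteq[n]$. Since $r$ values determine $f$, the benchmark for $S=A\cup\{n\}$ is $q^S=\mu+w\sum_{i\in A}s_i$.

*A simpler game.* Give the learner the vector $\tilde s$ of real or fake signals used by experts $1,\dots,n-1$. After it chooses the thread for expert $n$, give it $(I,U)$. By (1), it can reconstruct all the reports, so this only helps it.

Also replace both the label probability and the benchmark by $\mu$. The old and new labels can be coupled so that all agree with probability at least $1-mnw$. The benchmark moves by at most $nw$ on each item. Regret therefore changes by at most
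$$2m^2nw+2mnw\le c^2/2500.\tag{2}$$
In the simpler game, the regret is $R_A=\sum_t\mathbb E_A(p_t-\mu_t)^2$, where $\mu_t$ is the value of $\mu$ on item $t$. Since $\mu_t\le5c$ and $q_T=8c$, condition (d) holds under threshold feedback.

*The observations do not depend on $A$.* Any $r$ values of $f$ are independent and uniform, so $\tilde s$ is uniform for every $A$. Put $x_i=h^{-1}(|\tilde s_i|)$, and let $f_A\in\mathcal P$ interpolate the points $(\alpha_i,x_i)_{i\in A}$. In environment $A$ we have $f=f_A$.

Fix the past and $\tilde s$, which fixes $G$. The linear part of $T$ vanishes on the direction space of $G$ with probability $1/|G|$, so $\Pr(I=1)=1/|G|$. Since $\theta$ is uniform, $U$ is uniform and independent of $T$. Hence the conditional law of the observation $(\tilde s,I,U)$ is the same for every $A$.

*Condition (a).* Let $\kappa^A=\mathbf 1[I=1\text{ and }f_A\in G]$. We use $\theta+\xi\varphi=U+(\xi-\hat\xi)\varphi$ in three cases.

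- If $I=0$, then $\xi$ is a fair sign, because adding 1 to $T$ preserves $I$ and flips $\xi$. So $\mu^A=4c+c\cos U\cos\varphi$.
- If $I=1$ and $f_A\notin G$, then $\xi$ and $\hat\xi$ are independent fair signs. Indeed, $T$ is uniform on the vector space of affine maps constant on $G$. This space contains the constant 1 and a map that is 0 on $G$ and 1 at $f_A$. So $\mu^A=4c+c\cos U\cos^2\varphi$.
- If $I=1$ and $f_A\in G$, then $\xi=\hat\xi$, and $\mu^A=4c+c\cos U$.

Define environment 0 to have the same observation law, with label mean given by the first formula when $I=0$ and by the second when $I=1$. Then $|\mu^A-\mu^0|\le c\Delta\kappa^A$, so (a) holds with $\beta=c\Delta^2$. This bound holds at every angle $U$, which is why the learner cannot evade it by choosing which items to inspect.

*Condition (b).* For $A\ne A'$, pick $i\in A'\setminus A$. The equality $f_A=f_{A'}$ requires $x_i=f_A(\alpha_i)$, which has probability $1/|F|$. Hence
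$$\Pr(\text{the $f_A$ are not all distinct})\le\binom N2\frac1{|F|}\le\frac1{100m}.\tag{3}$$
If they are distinct, then $\sum_A\kappa^A>1$ requires $I=1$ and $|G|>1$. An $F$-affine space with more than one point has at least $|F|$ points, so this event has probability at most $1/|F|\le1/(100m)$. Thus (b) holds with $K=1$.

*Condition (c).* Condition on the past, $\tilde s$, $\theta$, $I$ and $\hat\xi$. These determine $p_t$ and $\kappa^A$. If $\kappa^A=0$, then $\xi$ is still a fair sign, by the first two cases above. Since
$$\mu=4c+c\cos\theta\cos\varphi-c\,\xi\sin\theta\sin\varphi,$$
the conditional mean of $(p_t-\mu)^2$ is then at least $c^2\Delta\sin^2\theta$. The angle $\theta$ is independent of $\kappa^A$, and $\mathbb E\sin^2\theta=1/2$. So (c) holds with $\gamma=c^2\Delta/2$.

*Choice of $L$.* Lemma 1 now gives
$$\bar R\ge\frac1{20}\min\Big\{\frac{c^2m}{2L^2},\ \frac{cNL^4}{7}\Big\}.$$
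Take $L=\lceil(m/N)^{1/6}\rceil$. Then $L=1$ if $m\le N$, and $L\le2(m/N)^{1/6}$ otherwise. In both cases,
$$\bar R\ge\frac{c^2}{160}\min\{m,\ m^{2/3}N^{1/3}\}.$$

If every label is revealed, take $L=\lceil(44m/N)^{1/4}\rceil$ instead. Then $\beta\le7/(8L^4)\le N/(50m)$, so the second part of Lemma 1 gives
$$\bar R\ge\frac{c^2m}{8L^2}\ge\frac{c^2}{220}\min\{m,\sqrt{mN}\}.$$
The error (2) is less than half of either bound. ∎

**Proof of Theorem 2:** The bound is trivial for $m<N$. Assume $m\ge N$, and put $\epsilon=\frac12(N/m)^{1/3}$. We use two standard facts.

(i) Under squared loss on $[0,1]$, average at most $n$ forecasts with weights proportional to $\exp(-\frac12\cdot\text{past loss})$. On every sequence, the total loss exceeds that of any one forecaster by at most $2\ln n$ [10, Section 3.3].

(ii) Let $z_1,z_2,\dots\in\mathbb R^N$ be nonnegative, and let $\pi_t$ minimize $\langle\pi,\sum_{u<t}z_u\rangle-\frac2\rho\sum_A\sqrt{\pi_A}$ over distributions $\pi$. Then for every $A^*$,
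$$\sum_t\big(\langle\pi_t,z_t\rangle-z_{t,A^*}\big)\le\frac{2\sqrt N}\rho+\rho\sum_{t,A}\pi_{t,A}^{3/2}z_{t,A}^2 .$$
This is the method of [9]; see also [14, Chapter 28].

Fix the past, the current item and the attacker's coins. This determines the reports that running each $A$ would produce, and hence the loss $\ell_{t,A}\in[0,1]$ of its output. Given the past, these quantities are independent of the learner's current coins. Let $j^*=\max S$ and $A^*=S\setminus\{j^*\}\in\mathcal A$. When $A^*$ is run, expert $j^*$ reports $q^S$.

Update the weights of each $A$ by (i), using only the rounds of the first kind in which $A$ is run. Each round is such a round for $A^*$ with probability $\epsilon/N$. Taking expectations in (i) gives
$$\mathbb E\sum_t\big[\ell_{t,A^*}-(q_t^S-y_t)^2\big]\le\frac{2N\ln n}\epsilon .$$

Update $\pi_t$ by (ii), with $z_{t,A}=\ell_{t,A}/(\epsilon\pi_{t,A})$ if $A$ is run in a round of the second kind, and $z_{t,A}=0$ otherwise. This estimate is unbiased, and
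$$\mathbb E\sum_A\pi_{t,A}^{3/2}z_{t,A}^2\le\frac1\epsilon\,\mathbb E\sum_A\sqrt{\pi_{t,A}}\le\frac{\sqrt N}\epsilon.$$
With $\rho=\sqrt{2\epsilon/m}$, we get $\mathbb E\sum_t(\langle\pi_t,\ell_t\rangle-\ell_{t,A^*})\le\sqrt{8mN/\epsilon}$.

The learner's expected loss in round $t$ is at most $2\epsilon+\mathbb E\langle\pi_t,\ell_t\rangle$. Hence
$$R\le2\epsilon m+\sqrt{8mN/\epsilon}+\frac{2N\ln n}\epsilon,$$
which is the stated bound. ∎

**Proof of Theorem 3:** Keep $F$, $\mathcal P$, the $\alpha_i$ and the uniform polynomial $f$. Let $s_i=f(\alpha_i)$ for $i<n$. Let $s_n=(\xi_g)_{g\in\mathcal P}$ be a table of independent fair signs, independent of $f$. The label has mean
$$\mu=4c+c\delta\xi_f,\qquad\text{where }\delta^2=\min\{1,\sqrt{N/(Km)}\}.$$
Sybils use independent uniform elements of $F$ as their signals. For $S=A\cup\{n\}$, the benchmark is $\mu$, so (d) holds as before. A learner that knew $A$ could collect its signals, compute $f$, and ask expert $n$ for $\xi_f$. This needs reports of $\log_2|F|=O(\log(mN))$ bits.

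Give the learner the vector $x\in F^{n-1}$ of real or fake signals, and define $f_A$ as before. Let $V$ be the report of expert $n$. The conditional law of $(x,V)$ does not depend on $A$. Fix the past and $x$, and write $M_g=\mathbb E[\xi_g\mid V]$. Then $\mu^A=4c+c\delta M_{f_A}$.

Take $\mu^0=4c$ and $\kappa^A=M_{f_A}^2$. Condition (a) holds with $\beta=c\delta^2$. The conditional variance of $\mu$ is $c^2\delta^2(1-\kappa^A)$, so (c) holds with $\gamma=c^2\delta^2$.

For (b), we use the level-1 inequality (see [15]), whose proof is short. Fix a value of $V$ that has probability $\sigma>0$, and treat the corresponding $M_g$ as constants. Jensen's inequality gives
$$e^{\sum_gM_g^2}\le\mathbb E\big[e^{\sum_gM_g\xi_g}\mid V\big]\le\frac1\sigma\prod_g\cosh M_g\le\frac1\sigma\,e^{\frac12\sum_gM_g^2}.$$
So $\sum_gM_g^2\le2\ln(1/\sigma)$. The values of $V$ with $\sigma<2^{-b}/(100m)$ have total probability at most $1/(100m)$. Together with (3), this proves (b) for the stated $K$. Lemma 1 gives
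$$\bar R\ge\frac1{20}\min\Big\{c^2\delta^2m,\ \frac{cN}{K\delta^2}\Big\}\ge\frac{c^2}{20}\min\{m,\sqrt{mN/K}\},$$
and $c^2/20=q_T^2/1280$. ∎

**Proof of Theorem 4:** Put $\lambda=\ln(nm)\ge1$ and $J=\lceil\sqrt{mk\lambda}\rceil$. We may assume $J<m$. For the first $J$ items, show everyone the empty thread and predict $q_T$. Credit an expert who reports $q=q^\emptyset+d$ with her quadratic market scoring rule profit against the prior:
$$Z=(q^\emptyset-y)^2-(q-y)^2=2d(y-q^\emptyset)-d^2=2d(y-q)+d^2 .$$
Let $C$ be the set of experts whose total credit is at least $\lambda$. On each remaining item, show every member of $C$ the reports of the earlier members, and predict the last of these reports, or $q^\emptyset$ if $C$ is empty.

For a sybil, Hoeffding's lemma gives $\mathbb E[e^{2Z}\mid\text{past},d]\le1$. So $\Pr(C\not\subseteq S)\le ne^{-2\lambda}\le1/m$.

For an honest expert $j$, write $v_j=v(\{j\})$. The same lemma gives $\mathbb Ee^{-Z}\le\mathbb Ee^{-d^2/2}\le1-v_j/3$. Hence $\Pr(j\notin C)\le\min\{1,e^{\lambda-Jv_j/3}\}$, and so $v_j\Pr(j\notin C)\le3\lambda/J$.

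When $C\subseteq S$, each remaining item has expected regret $v(S)-v(C)\le\sum_{j\in S\setminus C}v_j$. Therefore $R\le J+1+3mk\lambda/J=O(\sqrt{mk\lambda})$. ∎

## 4 Conclusions and Future Work

We determined the minimax regret of learning from credulous Bayesian experts under threshold feedback, up to constants depending on $q_T$, outside the range $N<m<N\ln^3n$. Inside that range, our bounds differ by at most a factor of order $\ln n$. The guarantee of [1] therefore cannot extend to such experts on general information structures, even with full control over what they read. When the experts do the aggregating, the learner does not see what they would have said after reading something else, and it may have to try the candidate honest sets one at a time.

Our lower bounds are worst-case statements. The hard structures depend on $m$, and in Theorem 1 the early experts move the forecast by amounts that are inverse polynomial in $m$ and $N$. It would be useful to know the minimax regret when forecasts lie on a coarse grid. We do not claim that Theorem 3 is tight, and it does not cover experts who learn from their own past signals. Finally, many information structures lie between the subadditive ones of Theorem 4 and the secret sharing of Theorem 1. It remains open which of them allow regret $\mathrm{poly}(n)\sqrt m$, up to logarithmic factors.

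## References

[1] Sindhu Kutty and Rahul Sami. A prediction market approach to learning with sequential advice.

[2] Paul Resnick and Rahul Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *ACM Conference on Recommender Systems*, 2007.

[3] David P. Helmbold, Nicholas Littlestone, and Philip M. Long. Apple tasting. *Information and Computation*, 161:85–139, 2000.

[4] Paul Resnick and Rahul Sami. The information cost of manipulation-resistance in recommender systems. In *ACM Conference on Recommender Systems*, 2008.

[5] Pawan Poojary and Randall Berry. Impact of fake agents on information cascades. arXiv:2005.05518.

[6] When more advice is worse. arXiv:2612.34306, 2026.

[7] Michael Kearns, Aaron Roth, and Emily Ryu. Networked information aggregation via machine learning. arXiv:2507.09683, 2025.

[8] Yevgeny Seldin, Peter Bartlett, Koby Crammer, and Yasin Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In *International Conference on Machine Learning*, 2014.

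[9] Jean-Yves Audibert and Sébastien Bubeck. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, 2009.

[10] Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[11] Adi Shamir. How to share a secret. *Communications of the ACM*, 22:612–613, 1979.

[12] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

[13] Ohad Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems*, 2014.

[14] Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
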